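# Direct search algorithm for bilevel programming problems: generic convergence to local solutions with the step size as an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Mersha and Dempe proved that a direct search method with increasingly dense sets of directions has a Clarke stationary accumulation point if the lower level problem is convex and satisfies (MFCQ), (SSOC) and (CRCQ). We show that the same method finds local solutions of generic problems. Let the data be of class $C^3$ and the leader's level set be compact. Let the forcing function, and one minus the vector density of the unit directions, be $o(t^2)$ in the step size $t$. Then, for almost every linear perturbation of the leader's objective, every run converges to a strict local optimal solution. At all late unsuccessful iterations the distance to this solution is smaller than the step size. Neither $o(t^2)$ can be weakened to $O(t^2)$, and the unit directions cannot be replaced by directions of varying length. If the lower level solution is merely unique and continuous, finer polling still places all late unsuccessful iterates within one step of a local solution. This holds for almost every perturbation, and without perturbation if the data are analytic.

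**Keywords** Bilevel programming · Nonsmooth optimization · Direct search algorithm · Local optimal solution · Error bound · Generic property

## 1 Introduction

A bilevel programming problem describes two decisions taken in turn. The leader fixes $x\in\mathbb R^n$, the follower replies with an optimal solution $y\in\mathbb R^m$ of a problem depending on $x$, and the leader's cost depends on both; see [8]. We study the problem

$$F(x,y)+v^\top x\to\min_x,\qquad y\in\Psi(x),\tag{1.1}$$

where

$$\Psi(x):=\arg\min_y\{f(x,y):\ g(x,y)\le0,\ h(x,y)=0\}.\tag{1.2}$$

The functions $F,f:\mathbb R^{n+m}\to\mathbb R$, $g:\mathbb R^{n+m}\to\mathbb R^p$ and $h:\mathbb R^{n+m}\to\mathbb R^q$ are continuous. The vector $v\in\mathbb R^n$ is a perturbation parameter, and "almost every $v$" refers to Lebesgue measure. The following assumption is made throughout.

**Assumption 1** *There is an open set $W\subseteq\mathbb R^n$ such that $\Psi(x)=\{y(x)\}$ for all $x\in W$, and $y(\cdot)$ is continuous on $W$.*

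On $W$ we put

$$\mathcal F(x):=F(x,y(x)),\qquad \mathcal F_v(x):=\mathcal F(x)+v^\top x .$$

A point $x\in W$ is a local minimizer of $\mathcal F_v$ exactly when $(x,y(x))$ is a local optimal solution of (1.1).

For smooth data, let $L=f+\lambda^\top g+\mu^\top h$ be the lower level Lagrangian, $\Lambda(x,y)$ the set of Lagrange multipliers, and $I(x,y)$ the set of active inequalities.

**Definition 1.1** At a point $(x,y)$ with $y\in\Psi(x)$, problem (1.2) satisfies

- (MFCQ) if the gradients $\nabla_yh_j$ are linearly independent and some vector $r$ orthogonal to all of them has $r^\top\nabla_yg_i<0$ for $i\in I(x,y)$;
- (SSOC) if, for every $(\lambda,\mu)\in\Lambda(x,y)$, the matrix $\nabla^2_{yy}L$ is positive definite on the subspace orthogonal to all $\nabla_yh_j$ and to all $\nabla_yg_i$ with $\lambda_i>0$;
- (CRCQ) if every subfamily of $\{\nabla_yg_i:i\in I(x,y)\}\cup\{\nabla_yh_j\}$ has constant rank near $(x,y)$.

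For a convex lower level problem that is solvable on $W$, (MFCQ) and (SSOC) imply Assumption 1 [17]. If (CRCQ) holds too, then $y(\cdot)$ is piecewise continuously differentiable and locally Lipschitz [24]. We use two alternative regularity conditions.

**(S)** *$f,g,h$ are of class $C^3$, $F$ is of class $C^2$, and (MFCQ), (SSOC), (CRCQ) hold at $(x,y(x))$ for all $x\in W$.*

**(A)** *$F,f,g,h$ are real analytic.*

Condition (A) contains no constraint qualification, and under it $\mathcal F$ need not be Lipschitz.

Mersha and Dempe [19, Theorem 4.12] consider convex lower level problems satisfying (MFCQ), (SSOC) and (CRCQ), with a compact level set. They show that direct search with sufficient decrease has a subsequence converging to a Clarke stationary point, provided that the vector density $\rho_k$ of the directions tends to one. Such a point may be a saddle point. The theorem also gives no information on the point returned when the step size $t_k$ falls below a tolerance.

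We keep their algorithm and show that its parameters can be chosen to remove both defects. Below, $\omega$ is the forcing function, $\rho_k$ refers to the directions of unit length, and the level set is assumed compact.

1. Let (S) hold, $\omega(t)=o(t^2)$ and $1-\rho_k=o(t_k^2)$. For almost every $v$, every run converges to a strict local minimizer $x^*$, whatever the starting point and the order of polling. Moreover, $\|x_k-x^*\|<t_k$ at all late unsuccessful iterations. The same holds under (A) with finer polling (Theorem 4.5).
2. The conditions on $\omega$, on $\rho_k$ and on the length of the directions are sharp (Example 4.7).
3. Under Assumption 1 alone, sufficiently accurate polls put every late unsuccessful iterate within $t_k$ of a local minimizer, for almost every $v$. Under (A) this is true for every $v$, including $v=0$ (Theorem 4.4).

The main tool is Theorem 3.2. It bounds the measure of the set of perturbations for which a poll can fail although no local minimizer lies within its radius.

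## 2 Piecewise differentiable functions and stationary pairs

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed Euclidean balls, and $|E|$ for the outer Lebesgue measure of $E$. All cubes are closed and parallel to the axes.

**Definition 2.1** A pair $(z,w)\in W\times\mathbb R^n$ is a *stationary pair* if $-w$ is a Fréchet subgradient of $\mathcal F$ at $z$, that is, if

$$\liminf_{x\to z}\frac{\mathcal F_w(x)-\mathcal F_w(z)}{\|x-z\|}\ge0 .$$

The set of stationary pairs is denoted by $\Gamma$. A point $x\in W$ is *M-stationary* for $\mathcal F_v$ if $(x,v)\in\operatorname{cl}\Gamma$. It is an *$(r,\varepsilon)$-minimizer* of $\mathcal F_v$ if $\bar B(x,r)\subset W$ and $\mathcal F_v\ge\mathcal F_v(x)-\varepsilon$ on this ball.

If $z$ is a local minimizer of $\mathcal F_w$, then $(z,w)\in\Gamma$. For locally Lipschitz functions, M-stationarity implies Clarke stationarity. The converse fails for $-|x|$ at the origin.

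The first lemma is the usual smooth variational principle.

**Lemma 2.2** *If $r,\varepsilon>0$ and $x$ is an $(r,\varepsilon)$-minimizer of $\mathcal F_v$, then there is $(z,w)\in\Gamma$ with $\|z-x\|\le r/2$ and $\|w-v\|\le4\varepsilon/r$.*

*Proof* Put $\nu=4\varepsilon/r^2$ and let $z$ minimize $\mathcal F_v+\nu\|\cdot-x\|^2$ on $\bar B(x,r)$. Comparison with $x$ gives $\nu\|z-x\|^2\le\varepsilon$, so $\|z-x\|\le r/2$. Thus $z$ is an interior minimizer, and $w=v+2\nu(z-x)$ has the required properties. □

A continuous function is called $PC^2$ if, near each point, its value always agrees with that of one of finitely many $C^2$ functions. The next proof is the argument of Ralph and Dempe [24] with one more derivative.

**Lemma 2.3** *Under (S), $\mathcal F$ is a $PC^2$ function on $W$.*

*Proof* Fix $\bar x\in W$ and put $\bar y=y(\bar x)$. By (MFCQ), each set $\Lambda(x,y(x))$ is a nonempty compact polyhedron. Choose one of its vertices, and let $J(x)$ be the support of the $\lambda$-part. The gradients $\nabla_yg_i$, $i\in J(x)$, and $\nabla_yh_j$ are then linearly independent at $(x,y(x))$.

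In a small neighborhood of $\bar x$, only those sets $J$ occur that occur in every neighborhood of $\bar x$. Fix such a $J$. Then $J\subseteq I(\bar x,\bar y)$, and by (CRCQ) the corresponding gradients are linearly independent at $(\bar x,\bar y)$. Hence, as $x\to\bar x$ with $J(x)=J$, the chosen multipliers converge to some $(\bar\lambda,\bar\mu)\in\Lambda(\bar x,\bar y)$, where $\bar\lambda$ is supported in $J$.

By (SSOC) and linear independence, the $C^2$ system

$$\nabla_yL=0,\qquad g_J=0,\qquad h=0$$

has a nonsingular Jacobian with respect to $(y,\lambda_J,\mu)$ at this point. The implicit function theorem gives a locally unique $C^2$ solution, whose first component we call $y^J$. Thus $y(x)=y^J(x)$ whenever $x$ is near $\bar x$ and $J(x)=J$. The functions $F(x,y^J(x))$ are the required pieces. □

Under (A) we use the following facts about globally subanalytic sets, called subanalytic below [5, 11].

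- The class is closed under first-order definitions and contains the graphs of analytic functions restricted to cubes.
- The domain of a subanalytic function splits into finitely many subanalytic $C^1$ manifolds on which the function is $C^1$.
- If $\phi,\psi$ are continuous subanalytic functions on a compact set and $\phi=0$ implies $\psi=0$, then $|\psi|^\alpha\le C|\phi|$ for some $\alpha,C>0$ (Łojasiewicz inequality).
- A bounded subanalytic set of dimension $d$ is the union of the images of finitely many $C^1$ maps on $(0,1)^d$ with bounded derivatives [22, Theorem 2.3].

Let (A) hold and let $K\subset W$ be a finite union of cubes. Since $y(K)$ is bounded, the minimization in (1.2) can be restricted to a fixed cube for all $x\in K$. Hence $\mathcal F|_K$ is subanalytic. By the Łojasiewicz inequality it is also Hölder continuous.

The next theorem says that $\Gamma$ is only $n$-dimensional. Its proof uses Minty's parametrization [20] under (S), and the dimension count of Drusvyatskiy and Lewis [13] under (A).

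**Theorem 2.4** *Let (S) or (A) hold, and let $K\subset W$ and $V\subset\mathbb R^n$ be compact. Then $\Gamma\cap(K\times V)$ is covered by the images of finitely many Lipschitz maps $[0,1]^n\to\mathbb R^{2n}$.*

*Proof* Assume (S). By Lemma 2.3 and compactness, it suffices to treat points $z$ in an open ball $B$ such that $\mathcal F$ is a continuous selection of $C^2$ functions $\mathcal F^1,\dots,\mathcal F^b$ near $\operatorname{cl}B$. Choose $\nu>0$ such that all functions $\mathcal F^i+\frac\nu2\|\cdot\|^2$ are convex on $\operatorname{cl}B$. For nonempty $I\subseteq\{1,\dots,b\}$ let

$$\psi_I:=\max_{i\in I}\mathcal F^i+\tfrac\nu2\|\cdot\|^2\ \text{ on }\operatorname{cl}B,\qquad \psi_I:=+\infty\ \text{ elsewhere}.$$

This function is closed and convex. Therefore $P_I:=(\mathrm{Id}+\partial\psi_I)^{-1}$ is a nonexpansive map on $\mathbb R^n$.

Let $(z,w)\in\Gamma$ with $z\in B$, and put $I=\{i:\mathcal F^i(z)=\mathcal F(z)\}$. By continuity, only pieces from $I$ are selected near $z$. So $\mathcal F\le\max_{i\in I}\mathcal F^i$ near $z$, with equality at $z$. Hence $-w$ is a Fréchet subgradient of this maximum, and $\nu z-w\in\partial\psi_I(z)$. With $u=(1+\nu)z-w$ we obtain

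$$(z,w)=\big(P_I(u),\,(1+\nu)P_I(u)-u\big).$$

The right-hand side is Lipschitz in $u$, and $u$ stays in a fixed cube when $w\in V$. This proves the claim under (S).

Assume (A). After enlarging the sets, we may suppose that $K$ is a finite union of cubes and $V$ is a cube. Then $\Gamma\cap(K\times V)$ is subanalytic. Split $K$ into finitely many subanalytic manifolds $M$ on which $\mathcal F$ is $C^1$. If $(z,w)\in\Gamma$ and $z\in M$, then the derivative of $\mathcal F_w|_M$ vanishes at $z$. This confines $w$ to an affine space of dimension $n-\dim M$. Thus $\Gamma\cap(K\times V)$ has dimension at most $n$, and the parametrization theorem quoted above applies. □

For semialgebraic functions, generic statements like the following are due to Drusvyatskiy, Ioffe and Lewis [12].

**Lemma 2.5** *Let (S) or (A) hold. Almost every $v$ has the following properties.*

(i) *For every compact $K\subset W$ there are a finite set $C_v$ and numbers $\kappa,\delta>0$ such that*

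$$\operatorname{dist}(z,C_v)\le\kappa\|w-v\|\quad\text{whenever }(z,w)\in\Gamma,\ z\in K,\ \|w-v\|\le\delta .\tag{2.1}$$

*In particular, $K$ contains only finitely many local minimizers of $\mathcal F_v$.*

(ii) *For every local minimizer $x^*$ of $\mathcal F_v$ there is $\gamma>0$ with $\mathcal F_v(x)\ge\mathcal F_v(x^*)+\gamma\|x-x^*\|^2$ near $x^*$.*

*Proof* (i) There is a countable family of compact subsets of $W$ such that every compact subset lies in one of them. So we may fix $K$ and a cube $V$ and consider $v\in V$.

Apply Theorem 2.4 to $K$ and $V+\bar B(0,1)$, and write one of the resulting maps as $(Z,P)$. Let $N\subset[0,1]^n$ consist of the boundary points and the points at which $P$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [14], $|P(N)|=0$. Let $v$ avoid these finitely many null sets.

Near each $u_0\in P^{-1}(v)$ we have $\|P(u)-v\|\ge c\|u-u_0\|$ for some $c>0$. Hence the compact set $P^{-1}(v)$ is finite. Outside the neighborhoods just found, $\|P(u)-v\|$ is bounded away from zero. Let $C_v$ be the union of the sets $Z(P^{-1}(v))$. Since each $Z$ is Lipschitz, (2.1) holds for suitable $\kappa$ and $\delta\le1$. Taking $w=v$ shows that all local minimizers in $K$ belong to $C_v$.

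(ii) Apply (i) to a compact neighborhood of $x^*$. Then $x^*$ is isolated among the local minimizers. It is therefore strict, because nearby points with the same value would be local minimizers too.

Let $r=\|x-x^*\|>0$ be small and put $\varepsilon=\mathcal F_v(x)-\mathcal F_v(x^*)>0$. Then $x$ is an $(r,\varepsilon)$-minimizer. The point $z$ from Lemma 2.2 satisfies $\operatorname{dist}(z,C_v)=\|z-x^*\|\ge r/2$. By (2.1), either $4\varepsilon/r>\delta$ or $r/2\le4\kappa\varepsilon/r$. For small $r$, both cases give $\varepsilon\ge r^2/(8\kappa)$. □

## 3 Direct search methods

A direct search method compares the value at the current point $x_k$ with the values at the points $x_k+t_kd$, where $d$ runs through a finite set $D_k$. It reduces $t_k$ when this poll brings no sufficient decrease; see the survey [18]. For Lipschitz functions, the standard conclusion is that suitable accumulation points are Clarke stationary [3, 23]. In bilevel programming, such results were obtained in [19] and extended to inexact lower level solutions in [25] and [6]. With a fixed lower level accuracy, Diouane, Kungurtsev, Rinaldi and Zeffiro [9] obtain Goldstein stationarity.

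More is known for smooth functions. Second-order conditions are established in [1, 15], and we take the idea of a forcing function of order $o(t^2)$ from [15]. Dolan, Lewis and Torczon [10] show that, near a nondegenerate minimizer, the step size at unsuccessful iterations bounds the error up to a constant.

For nonsmooth functions, stronger conclusions have been reached by adding a further step to the method. The covering step of Audet, Bouchet and Bourdin [2] samples a ball of fixed radius densely and makes every refined point a local minimizer. The random exploration step of Greenstein and Hallak [16] gives directionally stationary accumulation points. These results need no genericity, so they are not contained in ours. They do not assert convergence of the whole sequence or bound the distance to a local minimizer.

Generic convergence to local minimizers is also known for randomly perturbed subgradient methods, applied to definable functions that are weakly convex or Clarke regular [4, 7]. Under (S), the function $\mathcal F$ need not be definable, weakly convex or regular. The method studied here is deterministic and uses only polls whose radius tends to zero.

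We now estimate how often such a poll can be misleading. For compact $K\subset W$, fix $r_K\in(0,1]$ such that $K':=K+\bar B(0,r_K)\subset W$.

**Definition 3.1** Let $0<r\le r_K$ and $\varepsilon>0$. The set $E_K(r,\varepsilon)$ consists of all $v$ for which some $x\in K$ is an $(r,\varepsilon)$-minimizer of $\mathcal F_v$ although $B(x,r)$ contains no local minimizer of $\mathcal F_v$.

The first step of the next proof is a continuous version of the isolation argument of Mulmuley, Vazirani and Vazirani [21].

**Theorem 3.2** *Let $V$ be a cube of side $s$, let $0<r\le r_K$ and let $\varepsilon>0$.*

(i) *If $K$ lies in a cube of side $R$, then*

$$|E_K(r,\varepsilon)\cap V|\le8n^{3/2}s^{n-1}\Big(2+\frac{2\sqrt n\,R}{r}\Big)^n\frac\varepsilon r .$$

(ii) *If (S) or (A) holds, there is a constant $C$, independent of $r$ and $\varepsilon$, such that*

$$|E_K(r,\varepsilon)\cap V|\le C\,\frac{\varepsilon}{r^2}\qquad\text{for }\varepsilon\le r^2/4 .$$

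*Proof* Put $a=r/(2\sqrt n)$. For $\xi\in a\mathbb Z^n$, let $Q(\xi)$ and $Q'(\xi)$ be the cubes with center $\xi$ and sides $2a$ and $a$. We consider only those $\xi$ with $Q(\xi)\subset W$. Let $A(\xi)$ be the set of all $v$ such that

- the minimum of $\mathcal F_v$ over $Q(\xi)$ is attained on the boundary of $Q(\xi)$, and
- the minimum of $\mathcal F_v$ over $Q'(\xi)$ exceeds it by at most $\varepsilon$.

We first show that every cube $T$ of side $\ell$ satisfies

$$|A(\xi)\cap T|\le8n^{3/2}\,\ell^{\,n-1}\,\varepsilon/r .\tag{3.1}$$

The set $A(\xi)$ is the union of $2n$ closed sets $A_i^\pm$, where $A_i^\pm$ requires the minimum to be attained on the face $z_i=\xi_i\pm a$. Let $v$ and $v'$ belong to $A_i^+$ and differ only in the $i$-th coordinate, with $\tau:=v_i'-v_i>0$. Choose $x\in Q'(\xi)$ with $\mathcal F_v(x)\le\min_{Q(\xi)}\mathcal F_v+\varepsilon$. Choose a minimizer $z$ of $\mathcal F_{v'}$ over $Q(\xi)$ with $z_i=\xi_i+a$. From $\mathcal F_{v'}(z)\le\mathcal F_{v'}(x)$ we get

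$$\frac{\tau a}2\le\tau(z_i-x_i)\le\mathcal F_v(x)-\mathcal F_v(z)\le\varepsilon .$$

So $A_i^+$ meets each line parallel to the $i$-th axis in a set of diameter at most $2\varepsilon/a$. The same is true for $A_i^-$ by symmetry. Fubini's theorem gives (3.1).

Now let $v\in E_K(r,\varepsilon)$, with $x\in K$ as in Definition 3.1. Choose $\xi$ with $x\in Q'(\xi)$. Then $\|x-\xi\|\le r/4$ and $Q(\xi)\subset B(x,r)$. A minimizer of $\mathcal F_v$ over $Q(\xi)$ cannot be an interior point, since it would be a local minimizer. Therefore $v\in A(\xi)$.

(i) At most $(2+R/a)^n$ of the cubes $Q'(\xi)$ meet $K$. Apply (3.1) to each of them with $T=V$.

(ii) Put $V'=V+\bar B(0,1)$. By Theorem 2.4, the set $\Gamma\cap(K'\times V')$ is covered by at most $C_1r^{-n}$ sets $S$ of diameter at most $r$, with $C_1$ independent of $r$. Fix a point $(z_S,w_S)$ in each $S$.

Let $v\in E_K(r,\varepsilon)\cap V$, with $x$ and $\xi$ as above. Lemma 2.2 gives $(z,w)\in\Gamma$ with $\|z-x\|\le r/2$ and $\|w-v\|\le4\varepsilon/r\le r$. This pair lies in some $S$. Hence

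$$\|\xi-z_S\|\le2r,\qquad\|v-w_S\|\le2r .$$

For each $S$, at most $(8\sqrt n+1)^n$ grid points $\xi$ satisfy the first inequality. The second confines $v$ to a cube of side $4r$. By (3.1),

$$|E_K(r,\varepsilon)\cap V|\le C_1r^{-n}\,(8\sqrt n+1)^n\cdot8n^{3/2}(4r)^{n-1}\frac\varepsilon r=C\frac\varepsilon{r^2}.\qquad\square$$

**Remark 3.3** For general Lipschitz functions, the order $\varepsilon/r^{n+1}$ in (i) cannot be improved. Let $K=V=[0,1]^n$. Take $N\ge c_nr^{-n}$ disjoint balls $B(\xi_l,2r)$, $0\le l<N$, with centers in $K$, and let $\varepsilon\le r/N$. On the $l$-th ball put

$$\mathcal F(\xi_l+u)=\min\{1,\,2-\|u\|/r\}\,\Big(|u_2|+\dots+|u_n|-\frac{l\varepsilon}r\,u_1\Big),$$

and let $\mathcal F=0$ elsewhere. The Lipschitz constant is bounded in terms of $n$ alone. If $v\in V$ and $0<v_1-l\varepsilon/r\le\varepsilon/r$, then $\xi_l$ is an $(r,\varepsilon)$-minimizer, while $\mathcal F_v$ is strictly increasing in $x_1$ on $B(\xi_l,r)$. So $|E_K(r,\varepsilon)\cap V|\ge c_n\varepsilon/r^{n+1}$. The exponent 2 in (ii) thus comes from the structure of the bilevel problem.

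## 4 Application of direct search methods to bilevel programming problems

The *vector density*, or cosine measure, of a finite set $D$ of nonzero vectors is

$$\rho(D)=\min_{\|u\|=1}\ \max_{d\in D}\ \frac{u^\top d}{\|d\|}.$$

The following method is Algorithm 2 of [19], stated without a stopping test. We keep the contraction factors away from 1 and take $\omega$ nondecreasing. The sets $D_k$ need not be nested.

---

**Algorithm 1** Direct search algorithm for bilevel programming

*Initialization:* Choose $x_0\in W$, $t_0>0$, constants $0<c_1\le\bar c_1<1\le c_2$ and $0<\beta_{\min}\le1\le\beta_{\max}$, and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. Put $k:=0$.

*Step 1:* Choose a finite set $D_k$ of directions with lengths in $[\beta_{\min},\beta_{\max}]$ that contains a unit vector. Let $\rho_k$ be the vector density of the set of unit vectors in $D_k$.

*Step 2 (successful iteration):* If some $d\in D_k$ satisfies $x_k+t_kd\in W$ and $\mathcal F_v(x_k+t_kd)<\mathcal F_v(x_k)-\omega(t_k)$, take any such $d$. Put $x_{k+1}=x_k+t_kd$, choose $t_{k+1}\in[t_k,c_2t_k]$ and go to Step 4.

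*Step 3 (unsuccessful iteration):* Otherwise put $x_{k+1}=x_k$ and choose $t_{k+1}\in[c_1t_k,\bar c_1t_k]$.

*Step 4:* Put $k:=k+1$ and go to Step 1.

---

A *run* is any sequence obtained from admissible choices in these steps. As in [19], we consider only runs with the following property.

**Assumption 2** *The set $X:=\{x\in W:\mathcal F_v(x)\le\mathcal F_v(x_0)\}$ is compact.*

If this holds for $v=0$, then it holds for all small $v$ after $W$ has been replaced by a relatively compact open neighborhood of $X$ in $W$.

Let $U\subset W$ be a compact neighborhood of $X$, and let $\sigma$ be the modulus of continuity of $\mathcal F_v$ on $U$. The *poll error* is

$$e_k:=\omega(t_k)+\sigma\big(t_k\sqrt{2-2\rho_k}\big).\tag{4.1}$$

Asymptotic conditions on $e_k$ and $\rho_k$ are needed only along the unsuccessful iterations. They can be met by the choice of parameters, as follows.

- Under (S), $\mathcal F_v$ is Lipschitz on $U$. Then $e_k=o(t_k)$ if $\omega(t)=o(t)$ and $\rho_k\to1$, which are the conditions of [19]. Likewise, $e_k=o(t_k^2)$ if $\omega(t)=o(t^2)$ and $1-\rho_k=o(t_k^2)$.
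- Under (A), $\mathcal F_v$ is Hölder continuous on $U$. The choice $\omega(t)=\exp(-1/t)$ and $1-\rho_k\le\exp(-1/t_k)$ gives $e_k=o(t_k^\alpha)$ for every $\alpha$.

Three lemmas prepare the convergence theorems.

**Lemma 4.1** *In every run, $t_k\to0$ and infinitely many iterations are unsuccessful.*

*Proof* The iterates stay in $X$, where $\mathcal F_v$ is bounded below. So the sum of $\omega(t_k)$ over the successful iterations is finite. If there are finitely many of these, $t_k$ tends to zero geometrically. Otherwise $t_k\to0$ along the successful iterations, and every other late step size is at most $c_2$ times the last successful one. Finally, only unsuccessful iterations reduce $t_k$. □

Minimizing over the ball bounded by the poll points, as in the next proof, is also the idea behind [9, Theorem 3.1].

**Lemma 4.2** *Let iteration $k$ be unsuccessful and $\bar B(x_k,t_k)\subset U$. Then $B(x_k,t_k)$ contains a local minimizer of $\mathcal F_v$, or $x_k$ is a $(t_k,e_k)$-minimizer of $\mathcal F_v$.*

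*Proof* For every unit vector $u$ there is a unit vector $d\in D_k$ with $\|u-d\|\le\sqrt{2-2\rho_k}$. Since $d$ was rejected, $\mathcal F_v(x_k+t_ku)\ge\mathcal F_v(x_k)-e_k$. If the open ball contains no local minimizer, then the minimum over the closed ball is attained on the sphere. The inequality then extends to the whole ball. □

**Lemma 4.3** *If a strict local minimizer $x^*$ of $\mathcal F_v$ is an accumulation point of a run, then $x_k\to x^*$.*

*Proof* By monotonicity, $\mathcal F_v(x_k)\to\mathcal F_v(x^*)$. For small $\delta>0$, the minimum of $\mathcal F_v$ on the shell $\delta\le\|x-x^*\|\le2\delta$ exceeds $\mathcal F_v(x^*)$. Hence late iterates avoid this shell. By Lemma 4.1, late steps are shorter than $\delta$. So a late iterate in $B(x^*,\delta)$ is followed only by iterates in this ball. □

We first record what holds without a constraint qualification in the lower level problem.

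**Theorem 4.4** *Let Assumptions 1 and 2 hold.*

(i) *Let $v$ be arbitrary and $e_k=o(t_k)$. Then every accumulation point of the unsuccessful iterates is M-stationary for $\mathcal F_v$.*

(ii) *For almost every $v$, every run with $e_k=O(t_k^\alpha)$ for some $\alpha>n+1$ satisfies*

$$B(x_k,t_k)\text{ contains a local minimizer of }\mathcal F_v\text{ for all large unsuccessful }k.\tag{4.2}$$

(iii) *Let (A) hold and let $v$ and $x_0$ be arbitrary. There is $\alpha>0$ such that (4.2) holds for every run with $e_k=o(t_k^\alpha)$. If, in addition, some neighborhood of $X$ contains only finitely many local minimizers, then such a run converges to one of them, $x^*$, and $\|x_k-x^*\|<t_k$ for all large unsuccessful $k$.*

*Proof* (i) By Lemmas 4.2 and 2.2, for every large unsuccessful $k$ there is $(z_k,w_k)\in\Gamma$ with $\|z_k-x_k\|\le t_k$ and $\|w_k-v\|\le4e_k/t_k$. Both bounds tend to zero.

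(ii) As in Lemma 2.5, it suffices to fix a compact set $K\subset W$ and a cube $V$, and to treat $v\in V$ and runs with $X\subset K$. Put $r_j=2^{-j}$ and $\varepsilon_j=r_j^{n+1}/j^2$. By Theorem 3.2(i), $|E_K(r_j,\varepsilon_j)\cap V|=O(j^{-2})$. By the Borel–Cantelli lemma, almost every $v\in V$ lies in only finitely many of these sets. Fix such a $v$.

For a large unsuccessful $k$, choose $j$ with $r_j\le t_k<2r_j$. Then $e_k\le\varepsilon_j$. If $B(x_k,t_k)$ contained no local minimizer, Lemma 4.2 would give $v\in E_K(r_j,\varepsilon_j)$. This is impossible for large $k$.

(iii) Let $K\subset W$ be a finite union of cubes containing $X$. The set

$$\Omega:=\{(x,t)\in K\times[0,r_K]:\ B(x,t)\text{ contains no local minimizer of }\mathcal F_v\}$$

is compact and subanalytic. The function

$$G(x,t):=\mathcal F_v(x)-\min_{\|d\|\le1}\mathcal F_v(x+td)$$

is continuous, nonnegative and subanalytic on $\Omega$. If $G(x,t)=0$ and $t>0$, then $x$ is a local minimizer, so $(x,t)\notin\Omega$. Thus $G=0$ implies $t=0$ on $\Omega$. The Łojasiewicz inequality gives $t^\alpha\le C\,G(x,t)$ on $\Omega$.

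If $k$ is large and unsuccessful and $(x_k,t_k)\in\Omega$, then $G(x_k,t_k)\le e_k$ by Lemma 4.2. This contradicts $e_k=o(t_k^\alpha)$, and (4.2) follows.

Under the additional assumption, (4.2) shows that one of the finitely many local minimizers is an accumulation point $x^*$. It is isolated and hence strict, so $x_k\to x^*$ by Lemma 4.3. For large $k$, the local minimizer in (4.2) can only be $x^*$. □

We come to the main result.

**Theorem 4.5** *Let Assumption 1 hold, together with (S) or (A). There is a set $\mathcal N\subset\mathbb R^n$ of measure zero, depending only on $F,f,g,h$ and $W$, with the following property. For $v\notin\mathcal N$, every run of Algorithm 1 that satisfies Assumption 2 and $e_k=o(t_k^2)$ converges to a point $x^*$ such that*

(a) *$(x^*,y(x^*))$ is a strict local optimal solution of (1.1), and $\mathcal F_v(x)\ge\mathcal F_v(x^*)+\gamma\|x-x^*\|^2$ near $x^*$ for some $\gamma>0$;*

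(b) *$\|x_k-x^*\|<t_k$ for all large unsuccessful $k$.*

*Under (S), the condition on $e_k$ holds if $\omega(t)=o(t^2)$ and $1-\rho_k=o(t_k^2)$.*

*Proof* As before, it suffices to fix a compact set $K\subset W$ and a cube $V$, and to treat $v\in V$ and runs with $X\subset K$.

*The exceptional set.* Put $r_j=2^{-j}$. For $0<c\le1/4$ let

$$H_c:=\{v\in V:\ v\in E_K(r_j,cr_j^2)\text{ for all large }j\}.$$

By Theorem 3.2(ii), each set $E_K(r_j,cr_j^2)\cap V$ lies in a measurable set of measure at most $Cc$. Fatou's lemma gives $|H_c|\le Cc$. Hence $\bigcap_cH_c$ is a null set. We put it into $\mathcal N$, together with the exceptional set of Lemma 2.5.

Let $v\in V\setminus\mathcal N$. Then there is $c>0$ such that

$$v\notin E_K(r_j,cr_j^2)\qquad\text{for infinitely many }j.\tag{4.3}$$

*Convergence.* For large $j$, let $k_j$ be the first index with $t_{k_j+1}<r_j$. It exists by Lemma 4.1, and $k_j\to\infty$. Iteration $k_j$ is unsuccessful, and

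$$r_j\le t_{k_j}<r_j/c_1 .\tag{4.4}$$

Therefore $e_{k_j}\le cr_j^2$ for large $j$. If $B(x_{k_j},t_{k_j})$ contains no local minimizer, then $v\in E_K(r_j,cr_j^2)$ by Lemma 4.2. By (4.3), infinitely many of these balls do contain a local minimizer.

By Lemma 2.5, $K'$ contains only finitely many local minimizers, and each has quadratic growth. One of them, $x^*$, is therefore an accumulation point of the run. Lemma 4.3 gives $x_k\to x^*$, which proves (a).

*The error bound.* Let $C_v$, $\kappa$ and $\delta$ belong to $K'$ in Lemma 2.5, and note that $x^*\in C_v$. Let $k$ be large and unsuccessful. If $B(x_k,t_k)$ contains a local minimizer, it must be $x^*$, and (b) holds.

Otherwise, Lemmas 4.2 and 2.2 give $(z_k,w_k)\in\Gamma$ with

$$\|z_k-x_k\|\le t_k/2,\qquad\|w_k-v\|\le4e_k/t_k\le\delta .$$

Since $z_k$ is close to $x^*$, the point of $C_v$ nearest to $z_k$ is $x^*$. By (2.1),

$$\|x_k-x^*\|\le\frac{t_k}2+\frac{4\kappa e_k}{t_k}<t_k$$

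for large $k$. This proves (b). □

The first part of the next corollary justifies the usual stopping test after finitely many iterations.

**Corollary 4.6** *Let Assumption 1 hold.*

(i) *Let (S) or (A) hold. Let $K\subset W$ be compact, let $v$ be uniformly distributed on a cube, and take $U=K'$ in (4.1). There is a constant $C$ such that, for $0<r\le r_K$ and $0<\varepsilon\le r^2/4$, the following holds with probability at least $1-C\varepsilon/r^2$. At every unsuccessful iteration with $x_k\in K$, $r\le t_k\le r_K$ and $e_k\le\varepsilon$, the ball $B(x_k,t_k)$ contains a local minimizer of $\mathcal F_v$.*

(ii) *In Theorem 4.5, let (S) hold and $\omega(t)=t^\alpha$ with $\alpha>2$. Then an unsuccessful iterate with $\|x_k-x^*\|<t_k\le\delta$ is reached within $O(\delta^{1-\alpha})$ iterations as $\delta\to0$. The constant may depend on the run.*

*Proof* (i) By Lemma 4.2, the statement can fail only if $v\in E_K(r,\varepsilon)$. Apply Theorem 3.2(ii).

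(ii) By (b), (4.4) and Lipschitz continuity, $\mathcal F_v(x_{k_j})-\mathcal F_v(x^*)=O(r_j)$. Every successful iteration between $k_j$ and $k_{j+1}$ lowers the value by at least $r_{j+1}^\alpha$. Summing over $j$, the number $s_j$ of successful iterations before $k_j$ is $O(r_j^{1-\alpha})$. The number $u_j$ of unsuccessful ones satisfies $r_j\le t_0c_2^{s_j}\bar c_1^{\,u_j}$, so $u_j=O(s_j+j)$. Now take the first $j$ with $r_j/c_1\le\delta$. □

The next example shows that each of the three requirements on the poll is needed, even for polynomial data and on an open set of perturbations.

**Example 4.7** Let $0<\varepsilon\le1/10$. The follower minimizes $\frac12\|y\|^2$ over $y\in\mathbb R^3$ subject to

$$y_1\ge x_2-x_1^2,\qquad y_2\ge x_1-1,\qquad y_3\ge-x_1-1 .$$

The leader's objective is $F=2y_1-(x_2-x_1^2)-\varepsilon x_1^2+y_2^2+y_3^2$. The lower level problem is convex, (S) and (A) hold with $W=\mathbb R^2$, and

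$$\mathcal F(x)=|x_2-x_1^2|-\varepsilon x_1^2+\max\{|x_1|-1,0\}^2 .$$

Let $|v_1|,|v_2|\le\varepsilon/2$. Put $b=\varepsilon-v_2\in[\varepsilon/2,3\varepsilon/2]$, $a=v_1/(2b)\in[-\frac12,\frac12]$ and $\bar x=(a,a^2)$. With $s=x_2-x_1^2$ we have

$$\mathcal F_v(x)-\mathcal F_v(\bar x)=|s|+v_2s-b(x_1-a)^2+\max\{|x_1|-1,0\}^2 .$$

So $\mathcal F_v$ is coercive. It decreases from $\bar x$ along the parabola $s=0$, and hence $\bar x$ is not a local minimizer. With $\ell(d)=d_2-2ad_1$, the last identity gives

$$\mathcal F_v(\bar x+td)-\mathcal F_v(\bar x)\ge\frac t2\Big(|\ell(d)-td_1^2|-4\varepsilon td_1^2\Big).\tag{4.5}$$

Start at $x_0=\bar x$ with $t_0\le1/10$. In each of the following situations, the algorithm never leaves $\bar x$.

(1) *The forcing function is $\omega(t)=ct^2$.* Take $\varepsilon\le c/2$. For unit vectors, the right-hand side of (4.5) is at least $-2\varepsilon t^2\ge-\omega(t)$. Every poll with unit directions fails, however dense it is.

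(2) *Only $1-\rho_k\le ct_k^2$ is required, and $\omega$ is arbitrary.* By (4.5), a unit vector $d$ gives a decrease only if $|\phi(d)|<4\varepsilon t$, where $\phi(d)=\ell(d)-td_1^2$. At such vectors $|\ell(d)|\le1/5$. The derivative of $\phi$ along the unit circle therefore has absolute value at least $\sqrt{24/25}-t>1/2$. So these vectors form arcs of length at most $16\varepsilon t$.

Outside the arcs we can choose a finite set that comes within the angle $9\varepsilon t$ of every unit vector. Its poll fails, and $1-\rho\le41\varepsilon^2t^2$. Take $\varepsilon$ with $41\varepsilon^2\le c$.

(3) *The lengths may be $1$ or $\beta>1$, and the density is measured on all of $D_k$.* Take $4\varepsilon\le(\beta-1)/(\beta+1)$. Suppose that a unit vector $u$ and its multiple $\beta u$ both give a decrease. Then $u_1\ne0$, and by (4.5) the number $\zeta=\ell(u)/(tu_1^2)$ satisfies

$$|\zeta-1|<4\varepsilon,\qquad|\zeta-\beta|<4\varepsilon\beta .$$

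This contradicts the choice of $\varepsilon$. Hence any finite set of unit vectors containing $(0,1)$ can be rescaled, each vector by $1$ or $\beta$, into an admissible set whose poll fails. Its density is unchanged, and $\omega$ is arbitrary.

**Remark 4.8** Under (S), no forcing function removes the exceptional set $\mathcal N$. Given $\omega$, choose a coercive $C^\infty$ function $\mathcal F$ on $\mathbb R$ that is strictly increasing on $[-1,1]$ and so flat at the origin that $\mathcal F(0)-\mathcal F(-t)\le\omega(t)$ for $0<t\le1$. Take $F(x,y)=\mathcal F(x)$, $f(x,y)=y^2$ and $v=0$. With $x_0=0$, $t_0\le1$ and $D_k=\{-1,1\}$, the algorithm never moves.

The perturbation can, however, be drawn at random from $B(0,\delta)$. Under the hypotheses of Theorem 4.5, the limit then satisfies $\mathcal F(x)\ge\mathcal F(x^*)-\delta\|x-x^*\|$ near $x^*$ with probability one.

**Remark 4.9** The lower level problem need not be solved exactly. Suppose that all values compared in iteration $k$ have an error of at most $\omega(t_k)/4$. Then an accepted step lowers $\mathcal F_v$ by at least $\omega(t_k)/2$, and a rejected one would lower it by at most $3\omega(t_k)/2$. The proofs use nothing else about the comparisons. The results therefore remain valid with $\frac32e_k$ in place of $e_k$.

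## 5 Conclusion

For $C^3$ problems satisfying (MFCQ), (SSOC) and (CRCQ), and for analytic problems with a unique continuous lower level solution, direct search with poll error $o(t^2)$ on a compact level set converges to a strict local optimal solution for almost every linear perturbation of the leader's objective. At late unsuccessful iterations, the step size bounds the distance to the limit. The requirements on the forcing function, the density and the length of the directions are sharp.

The results have two limitations. First, for smooth data that are not analytic, the conclusion is generic, and by Remark 4.8 it must be. Second, the number of directions in an unsuccessful poll grows at least like $t_k^{-(n-1)}$, so the method remains conceptual unless the leader has few variables. We leave open whether Theorem 4.5 holds for smooth nonanalytic data without (CRCQ).
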